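\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vwo}{\vw^\ast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\irls}{\textsf{IRLS}}
\newcommand{\stir}{\textsf{STIR}}
\newcommand{\girls}{\textsf{STIR-GD}}
\newcommand{\torrent}{\textsf{TORRENT}}
\newcommand{\gtls}{\textsf{GTLS}}

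\title{How Many Stages Does Robust Regression Need?\\The Optimal Global Rate for Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of reweighing are needed to recover a linear model from Gaussian covariates when an $\alpha$ fraction of the responses is corrupted. The stagewise \irls{} (iteratively reweighted least squares) method of Mukhoty, Gopakumar, Jain and Kar reaches accuracy $\epsilon$ in $O(\log\frac1\epsilon)$ iterations. For their adversary and every fixed $\alpha\in(0,\frac12)$, we show that the optimal number is $(1+o(1))\log\frac1\epsilon/\log\log\frac1\epsilon$. Our main result is a corruption that forces error $(c\alpha/T)^T$ after $T$ rounds. It does so against every statistical query algorithm with inverse-polynomial tolerance, even one that asks $\exp(d^{1/3})$ queries in dimension $d$. We complement it with a guarded form of trimmed least squares that, from any initialization, shrinks the error by a factor $(C\alpha\log(2T)/T)^T$ in $T$ iterations. Earlier superlinear guarantees for this problem were local and depended on the size of the smallest corruption. The lower bound uses a chain of fake models, each of which hides the next correction to the model until the current one has been learnt.
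\end{abstract}

\section{Introduction}
Consider data points $(\vx_i,y_i)$ with Gaussian covariates $\vx_i\in\R^d$. Most responses equal $\ip\vwo{\vx_i}$ for an unknown gold model $\vwo$, but an adversary has rewritten an $\alpha$ fraction of them. A reweighing algorithm goes over the data in rounds. In each round it weighs the points using what it has learnt so far, forms weighted averages, and updates its model. How close to $\vwo$ can it get in $T$ rounds?

With no corruptions, one round of least squares is enough. With corruptions, Mukhoty, Gopakumar, Jain and Kar \cite{MGJK} showed that their stagewise-truncated version of \irls, called \stir, converges globally at a linear rate. Their analysis follows the iterates through $O(\log\frac1\epsilon)$ nested ``peels'' around $\vwo$, one stage per peel. They close by asking about weighing functions other than the inverse residual.

There is reason to hope for a large gain from such a change. Peng, K\"ummerle and Vidal \cite{PKV} later proved that steeper weights give up to quadratic convergence, and hence $O(\log\log\frac1\epsilon)$ iterations, once the error is smaller than every corruption. One might also hope to skip peels by trying many models, truncation levels and higher moments in parallel. We show that, in the worst case, all these ideas together save a factor of $\log\log\frac1\epsilon$ and no more.

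\subsection{Our Contributions}
Our main result (Theorem~\ref{thm:lower}) is a lower bound of $(c\alpha/T)^T$ on the error of any algorithm that uses $T$ rounds of averages, each accurate to within $1/\mathrm{poly}(d)$. The algorithm may average arbitrary bounded functions of a data point and perform unlimited computation. The hard instance has standard Gaussian covariates, no dense noise, and corruptions at random locations.

We also show that this bound has the right exponent (Theorems~\ref{thm:upper} and~\ref{thm:query}). Trimmed least squares, guarded by a gradient step, converges globally at the rate $T^{-(1-o(1))T}$ for every $\alpha<\frac12$, whatever the sizes of the corruptions. The change of weights is necessary: with the weights of \stir, no truncation schedule beats $\alpha^T$ in the large-sample limit (Claim~\ref{clm:irls}).

\begin{table}[t]
\centering
\caption{\small Rounds needed for accuracy $\epsilon$ with Gaussian covariates, fixed $\alpha$ and sufficiently many points $n$. The results of \cite{BJK,PKV} also allow adaptively chosen corruption locations.}
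\small
\begin{tabular}{ccc}
\hline
Paper & Rounds & Scope\\\hline
Bhatia et al.\ \cite{BJK} & $O(\log\frac1\epsilon)$ & global, small constant $\alpha$\\
Mukhoty et al.\ \cite{MGJK} & $O(\log\frac1\epsilon)$ & global, $\alpha$ up to about $0.19$\\
Peng et al.\ \cite{PKV}, $p=1$ & $O(n\log\frac1\epsilon)$ & global, under a range space property\\
Peng et al.\ \cite{PKV}, $p<1$ & $O(\log\log\frac1\epsilon)$ & local, error below the smallest corruption\\\hline
\textbf{This paper} & $\le(1+o(1))\log\frac1\epsilon/\log\log\frac1\epsilon$ & global, every $\alpha<\frac12$\\
\textbf{This paper} & $\ge(1-o(1))\log\frac1\epsilon/\log\log\frac1\epsilon$ & all statistical query algorithms, every $\alpha>0$\\\hline
\end{tabular}
\label{tab:rounds}
\end{table}

\section{Related Work}
Our results touch both the analysis of reweighing algorithms and the study of lower bounds for statistical queries. We take these in turn and point out the ideas we borrow.

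\noindent\textbf{Rates for Reweighing}: Table~\ref{tab:rounds} lists the closest guarantees. The local superlinear result of \cite{PKV} builds on one for sparse recovery by Daubechies et al.\ \cite{DDFG}. Refitting on the points with the smallest residuals is the concentration step of Rousseeuw and Van Driessen \cite{RV}, and the basis of \torrent{} \cite{BJK}. Shen and Sanghavi \cite{SS} prove that it converges superlinearly near one component of a separated, uncorrupted mixture of regressions. Our guard is a subgradient step for a sharp objective \cite{Goffin}, with its length set by a residual quantile as in \cite{HNRS}. So both steps of our algorithm are known. What is new, to our knowledge, is a superlinear rate that is global and uniform over the corruptions.

\noindent\textbf{Statistical Query Lower Bounds}: The model is due to Kearns \cite{Kearns}. Two kinds of results are relevant.

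\noindent\textit{Bounds for corrupted responses}: Diakonikolas et al.\ \cite{DGKPX} study our contamination model with added Gaussian noise of level $\sigma$, and show that efficient query algorithms cannot beat error of order $\alpha\sigma$. The works \cite{DGKLP,CS} bound the tolerance needed when corruptions are oblivious and clean points are rare. These results constrain the final error or the sample size. In our setting arbitrarily accurate recovery is easy, and the question is the number of rounds.

\noindent\textit{Bounds on interaction}: Dagan and Feldman \cite{DF} show that one round does not suffice to learn large-margin classifiers or convex linear models. Acharya et al.\ \cite{ACST} study the value of interaction in structured estimation, and Canonne and Gur \cite{CG} prove a hierarchy of rounds in property testing.

Our proof uses moment matching along hidden directions \cite{DKS}, the average correlation argument \cite{FGRVX}, and duality to produce the matching distribution, as in \cite{DKPZ}. Distributions without densities, like ours, were handled by other means in \cite{DKRS}. Revealing one random vector per round goes back to Nemirovski \cite{Nemirovski}. A rate of the form $(\alpha/T)^T$, caused by an adversary who divides a budget among rounds, appears in Fekete's work on approximate agreement \cite{Fekete}. Our adversary has the added difficulty of committing to a single data distribution in advance.

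\section{Notation}
Vectors are written in bold, $\norm\cdot$ is the Euclidean or operator norm, and logarithms are natural. We write $\gamma_m$ for the standard Gaussian measure on $\R^m$ and $\phi$ for the density of $\gamma_1$. The orthonormal Hermite polynomials are $h_i$, and $h_I$ is their product for a multi-index $I$. For a polynomial $p$, $\norm p_q$ is its Gaussian $L^q$ norm. For a signed measure $P$ we write $P(f)=\int f\,dP$.

\section{Problem Formulation}
\label{sec:formulation}
The covariates $\vx_1,\dots,\vx_n$ are i.i.d.\ from $\gamma_d$, and $y_i=\ip\vwo{\vx_i}+b_i$. The residual of a model $\vw$ at a point $(\vx,y)$ is $r=\ip\vw\vx-y$.

\noindent\textbf{Adversary Model}: We use the partially adaptive adversary of \cite{MGJK}. It picks a set $B$ of at most $\alpha n$ bad points before the covariates are drawn. It then chooses $b_i$, $i\in B$, with full knowledge of the data and of $\vwo$. On the remaining set $G$ of good points, $b_i=0$.

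The corresponding population model is as follows. An \emph{$\alpha$-instance} is a distribution $P$ of $(\vx,y)$ with $\vx\sim\gamma_d$ and a gold model $\norm\vwo\le1$. A coin independent of $\vx$ declares the point bad with probability $\alpha$. Good points have $y=\ip\vwo\vx$, and bad points draw $y$ from an arbitrary distribution depending on $\vx$.

\noindent\textbf{Algorithm Model}: An algorithm that reads the whole data set exactly needs only one round. A bound on rounds must therefore concern algorithms that work through averages, as reweighing methods do.

\begin{definition}[Round-limited Algorithm]
A \emph{query} is a measurable function $q(\vx,y)$ such that $|q(\vx,y)|\le F(\vx)$ for some $F$ with $\gamma_d(F^2)\le1$. An oracle of tolerance $\tau$ answers $q$ with some number within $\tau$ of $P(q)$. A \emph{$(T,Q,\tau)$-algorithm} submits at most $Q$ queries to such an oracle in $T$ batches, called rounds, and then outputs a model $\hat\vw$. Each batch may depend on earlier answers and on internal randomness.
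\end{definition}

Every function with values in $[-1,1]$ is a query. An \irls{} step with weights $s=s(|r|)$ is the update $\vw-\E[s\vx\vx^\top]^{-1}\E[sr\vx]$. If $s$ and $sr$ are bounded, as they are for \stir{} and its gradient version \girls, this step is one round of $O(d^2)$ rescaled queries.

\section{Proposed Method}
\label{sec:method}
Suppose the current model has error $e$. Corruptions much smaller than $e$ barely affect the next fit. Corruptions much larger than $e$ are easy to recognize, but the \stir{} weights $\min\{1/|r|,M\}$ do not silence them. Since $s|r|=1$ at each such point, the same points pull on the model in every stage.

If we instead give weight zero to large residuals, a bad point matters only while $e$ is comparable to its corruption. Provided the error falls geometrically, this lasts for a short time. The adversary must then divide its budget $\alpha$ among the $T$ iterations, and a typical iteration contracts the error by about $\alpha/T$.

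Trimming alone need not make geometric progress when $\alpha$ is large. Algorithm~\ref{alg:gtls}, \gtls, therefore also computes a gradient step with inverse-residual weights, and uses the median residual to choose between the two candidates. It needs only a margin $\mu>0$ with $\alpha\le\frac12-\mu$.

\begin{algorithm}[t]
\caption{\gtls: Guarded Trimmed Least Squares}
\label{alg:gtls}
\begin{algorithmic}[1]
\REQUIRE Data, initial model $\vw^0$, margin $\mu$. Put $K=4/\mu$, and let $\sigma(\vw)$ be the median absolute residual of $\vw$.
\FOR{$t=0,1,\dots,T-1$}
\STATE $r_i\leftarrow\ip{\vw^t}{\vx_i}-y_i,\qquad s_i\leftarrow\ind{|r_i|\le\sigma(\vw^t)}$
\STATE $\vw^{\rm tr}\leftarrow\arg\min_\vw\sum_is_i(\ip\vw{\vx_i}-y_i)^2$
\STATE $\vg\leftarrow\frac1n\sum_i\sign(r_i)\vx_i,\qquad\vw^{\rm gd}\leftarrow\vw^t-\frac{\sigma(\vw^t)}{2K^2}\,\vg$
\STATE $\vw^{t+1}\leftarrow\vw^{\rm tr}$ if $\sigma(\vw^{\rm tr})\le\sigma(\vw^{\rm gd})/K^2$, and $\vw^{t+1}\leftarrow\vw^{\rm gd}$ otherwise
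\ENDFOR
\STATE \textbf{return} $\vw^T$
\end{algorithmic}
\end{algorithm}

\section{Fake Models Slow Down Every Decreasing Weighing Function}
A short example shows that dividing the budget does work against \irls{} itself. Consider the exact population iteration
\[
\vw^0=\vzero,\qquad\vw^{t+1}=\arg\min_\vw\E\big[s_t(|\ip{\vw^t}\vx-y|)\,(\ip\vw\vx-y)^2\big].
\]
Here each $s_t\ge0$ is bounded, non-increasing and positive near $0$. It may be chosen with knowledge of $\vwo$.

\begin{claim}
\label{clm:irls}
(a) For each $T$ there is an $\alpha$-instance on which every such iteration has $\norm{\vw^T-\vwo}\ge(\alpha/T)^T$.
(b) Suppose also that each $rs_t(r)$ is non-decreasing, as it is for \stir{} with any truncation schedule. Then on a single $\alpha$-instance, $\norm{\vw^T-\vwo}\ge\alpha^T$ for all $T$.
\end{claim}
\begin{proof}
Fix a unit vector $\vv$ and put $\vwo=-\vv$. Label a fraction $p_j$ of the points by the model $\vwo+f_j\vv$, where the good points have $f_j=0$. If $\vw^t=\vwo+e_t\vv$, the weights depend on $\vx$ only through $z=\ip\vv\vx$. Hence $\vw^{t+1}=\vwo+e_{t+1}\vv$ with
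\[
e_{t+1}=\frac{\sum_jp_jW(|e_t-f_j|)f_j}{\sum_jp_jW(|e_t-f_j|)},\qquad W(a)=\E[z^2s_t(a|z|)].
\]
The function $W$ is positive and non-increasing, and $e_0=1$.

For (a), put $\beta=\alpha/T$ and use $f_j=\beta^j$, $p_j=\beta$ for $0\le j<T$. Suppose $e_t\ge f_t$. Every model below $f_t$ is then farther from $e_t$ than $f_t$ is. So the models at or above $f_t$ carry at least a $\beta$ fraction of the total weight, which gives $e_{t+1}\ge\beta^{t+1}$.

For (b), use one fake model at $f=1$, so that $e_t\in(0,1]$. Now $aW(a)$ is non-decreasing, so $W(1-e_t)\ge W(1)\ge e_tW(e_t)$. Hence $e_{t+1}\ge\alpha e_t/(\alpha e_t+1-\alpha)\ge\alpha e_t$.
\end{proof}

This example says little about other algorithms. All its models lie on one line, and an algorithm that finds the line can test many points on it in a single round. A general bound needs a new direction at every scale, and a way of keeping that direction hidden.

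\section{Convergence Analysis and Lower Bound}
We first state the lower bound, and then the guarantees that match it. Complete proofs are in the appendices.

\begin{theorem}
\label{thm:lower}
Let $d\ge32$, $m=\lfloor d/2\rfloor$ and $0<\alpha<\frac12$. Let $k,T,Q\ge1$ be integers and let $\tau\ge20kT\,m^{-(k+1)/8}$. For every $(T,Q,\tau)$-algorithm there are an $\alpha$-instance and an oracle of tolerance $\tau$ such that
\[
\norm{\hat\vw-\vwo}\ge\frac14\left(\frac{\alpha}{6000\,k^2\,T}\right)^T
\]
with probability at least $1-9QT\,m^{(k+1)/4}e^{-\sqrt m/4}$.
\end{theorem}

\begin{theorem}
\label{thm:upper}
For each $\mu\in(0,\frac12)$ there are $C<\infty$ and $\rho<1$ with the following property. Let $\alpha\le\frac12-\mu$, $\delta\in(0,1)$, $d'=d+\log\frac4\delta$ and $n\ge Cd'$. With probability at least $1-\delta$ over the covariates, for all $\vwo$, all corruptions supported on $B$, all $\vw^0$ and all $T\ge1$, \gtls{} satisfies
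\[
\norm{\vw^T-\vwo}\le\min\left\{\rho,\ C\left(\frac{\alpha\log(2T)}T+\frac{d'}n\right)\right\}^T\norm{\vw^0-\vwo}.
\]
\end{theorem}

\begin{theorem}
\label{thm:query}
For each $\mu\in(0,\frac12)$ there is $C<\infty$ with the following property. Let $0<\alpha\le\frac12-\mu$, $\tau\le\alpha/(CdT)$ and $Q\ge Cd^2T^2\log(2T/\alpha)$. Then a version of \gtls{} is a $(T,Q,\tau)$-algorithm with error at most $(C\alpha\log(2T)/T)^T$ on every $\alpha$-instance, for every oracle of tolerance $\tau$.
\end{theorem}

\begin{corollary}
\label{cor:rounds}
Fix $A\ge3$ and $0<\alpha\le\frac12-\mu$. Let $\mathcal E_T$ be the infimum of the errors that a $(T,\lfloor\exp(d^{1/3})\rfloor,d^{-A})$-algorithm can guarantee with probability $\frac12$ for all $\alpha$-instances and oracles. For all sufficiently large $d$ and all $1\le T\le d$,
\[
\left(\frac{c\alpha}T\right)^T\le\mathcal E_T\le\left(\frac{C\alpha\log(2T)}T\right)^T,
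\]
where $c>0$ depends only on $A$ and $C$ only on $\mu$. In particular, as $\epsilon\to0$ with $d\ge\log\frac1\epsilon$, the least number of rounds that achieves error $\epsilon$ is $(1+o(1))\log\frac1\epsilon/\log\log\frac1\epsilon$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $k=\lceil8A\rceil+16$, and Theorem~\ref{thm:query}. Together they give $\log(1/\mathcal E_T)=(1+o(1))T\log T$, which we invert.
\end{proof}

\noindent\textbf{Global Convergence} Theorem~\ref{thm:upper} needs no bound on the initial error and no gap between the corruptions and zero. It achieves the round count of Corollary~\ref{cor:rounds} from $n=O(d'\log\frac1\epsilon)$ points. For $\epsilon=1/\mathrm{poly}(d)$ this is the order $d\log d$ already required in \cite{MGJK}.

\noindent\textbf{Every Round Counts} For fixed $T$, Corollary~\ref{cor:rounds} gives $\mathcal E_T=\Theta(\alpha^T)$, with constants independent of $\alpha$. Extra precision is a poor substitute for a round. For fixed $T$ and $\alpha$, small $\epsilon$ and large $d$, Theorem~\ref{thm:lower} shows that error $\epsilon$ with $\exp(d^{1/3})$ queries needs tolerance $d^{-\Omega(\epsilon^{-1/(2T)})}$. Without corruptions, a single round gives error $O(d\tau)$.

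\subsection{Proof Outline - the Masking Strategy}
We take $\vwo=\sum_{j\le T+1}\eta_j\vv_j$, where the $\vv_j$ are random unit vectors and the lengths $\eta_j$ decrease by a factor $\theta\asymp\alpha/(k^2T)$. Write $\vw_j$ for the partial sums. For each $j$, a fraction $\beta=\alpha/(T+1)$ of the points is labelled by the fake model $\vw_{j-1}$ plus noise at scale $\eta_j$.

A query chosen without knowledge of $\vv_j$ and $\vv_{j+1}$ essentially sees only the moments of degree at most $k$ of $\ip{\vv_j}\vx$ and $\ip{\vv_{j+1}}\vx$, conditioned on the residual of $\vw_{j-1}$ (Lemma~\ref{lem:conc}). Moving the gold model from $\vw_j$ to $\vw_{j+1}$ changes these moments by $O(k^2\theta)$ in a suitable norm. We cancel the change exactly by tilting the noise of the $j$th group of bad points (Lemma~\ref{lem:mask}). The tilt does not alter the probability that a point is bad, so the corruption locations remain independent of the covariates.

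Thus $\vv_{j+1}$ is invisible until $\vv_j$ is known, and each round reveals at most one vector. Each cancellation involves only two consecutive vectors. We can therefore alternate between two blocks of coordinates, and the dimension need not be divided among the rounds.

\subsection{Empirical Averages and Dense Noise}
The lower bound does not depend on the oracle being malicious. It also holds for averages over an actual sample that are slightly perturbed.

\begin{corollary}
\label{cor:sample}
In Theorem~\ref{thm:lower}, replace the oracle by one that draws $n$ i.i.d.\ points from the instance once, and answers each query by its empirical mean plus independent $\mathcal N(0,\varsigma^2)$ noise. The conclusion still holds, with the failure probability increased by $Q\,(20kT\,m^{-(k+1)/8}+n^{-1/2})/\varsigma$.
\end{corollary}

If $Q$, $T$ and $1/\varsigma$ are polynomial in $d$, the extra term is $o(1)$ for a suitable constant $k$ and all $n$ above a polynomial in $d$. So no amount of further data reduces the number of rounds.

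Theorem~\ref{thm:lower} also survives the addition of independent dense noise to the responses, because averaging a query over that noise gives another query. In the setting of Corollary~\ref{cor:rounds}, the $O(\sigma)$ error that \cite[Theorem 2]{MGJK} attains at noise level $\sigma$ therefore takes at least $(1-o(1))\log\frac1\sigma/\log\log\frac1\sigma$ rounds.

\section{Conclusion and Future Work}
The $O(\log\frac1\epsilon)$ bound for \stir{} is tight for its weighing function. Trimming improves it by a factor of $\log\log\frac1\epsilon$. Among algorithms that use polynomially accurate averages, this is optimal, including the leading constant.

A factor of $\log T$ remains between the bases of the two rates in Corollary~\ref{cor:rounds}. We have not optimized the constants, which are large, or their dependence on $\mu$. Our upper bound is proved for Gaussian covariates without dense noise. It uses the design only through the four conditions of Appendix~\ref{app:upper}, and it would be useful to verify these for other distributions.

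\appendix

\section{Supporting Results}
Fix an integer $k\ge1$ and put $\kappa=k^{-1/2}$. Let $\ell(r)=\frac\kappa2e^{-\kappa|r|}$ be the Laplace density; we also write $\ell$ for its law. Throughout, $\zeta\sim\ell$ is independent of all other variables. The first lemma contains weighted polynomial inequalities of a classical type \cite{Mhaskar}, which we prove in the form needed.

\begin{lemma}
\label{lem:poly}
Let $p$ be a polynomial of degree at most $k$ in independent standard Gaussian variables.
\begin{enumerate}
\item[(a)] If $z$ is one of these variables, then $\E[e^{\kappa|z|}|p|]\le12\norm p_1$.
\item[(b)] If $p$ is univariate, then $|(p\phi)'(t)|\le62k\,e^{-\kappa|t|}\norm p_1$ for all $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian hypercontractivity \cite{ODonnell} states that $\norm p_4\le3^{k/2}\norm p_2$. With $\norm p_2^3\le\norm p_1\norm p_4^2$, this gives $\norm p_2\le3^k\norm p_1$. By H\"older's inequality and interpolation,
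\[
\E[e^{\kappa|z|}|p|]\le\big(\E e^{2k\kappa|z|}\big)^{\frac1{2k}}\norm p_{\frac{2k}{2k-1}}\le(2e^{2k})^{\frac1{2k}}\norm p_1^{1-\frac1k}\norm p_2^{\frac1k}\le3\sqrt2\,e\,\norm p_1,
\]
which proves (a).

For (b), put $L(\lambda)=\E[p(z)e^{\lambda z}]$ for $\lambda=\pm\kappa+\mathrm i\omega$, $\omega\in\R$. Part (a) gives $|L(\lambda)|\le12\norm p_1$. If $p=\sum_{j\le k}c_jh_j$, then $L(\lambda)=e^{\lambda^2/2}\sum_jc_j\lambda^j/\sqrt{j!}$. Since $\sum_{j\le k}|\lambda|^{2j}/j!\le2^ke^{|\lambda|^2/2}$, Cauchy--Schwarz gives a second bound,
\[
|L(\lambda)|\le e^{3\kappa^2/4}\,2^{k/2}e^{-\omega^2/4}\norm p_2\le12(3\sqrt2)^ke^{-\omega^2/4}\norm p_1.
\]
The geometric mean of the two bounds, with weights $1-\frac1k$ and $\frac1k$, yields $|L(\lambda)|\le51e^{-\omega^2/(4k)}\norm p_1$. Finally, $\int(p\phi)'(t)e^{\lambda t}dt=-\lambda L(\lambda)$. Fourier inversion therefore gives, for both signs,
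\[
e^{\pm\kappa t}|(p\phi)'(t)|\le\frac{51\norm p_1}{2\pi}\int(\kappa+|\omega|)e^{-\omega^2/(4k)}d\omega=\frac{51(2\sqrt\pi+4k)}{2\pi}\norm p_1\le62k\norm p_1.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:sphere}
Let $m\ge16$, and let $s$ be the inner product of a fixed unit vector with a uniformly random unit vector in $\R^m$. Then $\Pr[|s|>t]\le2e^{-mt^2/2}$ for $t\ge0$, and $\E(1-|s|)^{-4}\le32$.
\end{lemma}
\begin{proof}
The first statement is the standard bound on spherical caps. For the second, $1-s^2$ has the $\mathrm{Beta}(\frac{m-1}2,\frac12)$ law, so $\E(1-s^2)^{-4}=\prod_{i=1}^4\frac{m-2i}{m-1-2i}\le2$. Now use $1-|s|\ge(1-s^2)/2$.
\end{proof}

\section{The Lower Bound - Supplementary Details}
We construct the instance and deduce Theorem~\ref{thm:lower} from two lemmata, which are proved afterwards. Put
\[
\beta=\frac\alpha{T+1}\le\frac14,\qquad\theta=\frac\beta{3000k^2}\ge\frac\alpha{6000k^2T}.
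\]
Let $\vz=(z_1,z_2)\sim\gamma_2$. Given $\nu\in[0,1-\beta]$ and a Borel function $g:\R^2\times\R\to[-1,1]$, define signed measures $\Lambda$ and $D$ on $\R^2\times\R$ by
\begin{align*}
\Lambda(F)&=\E\big[\nu F(\vz,z_1+\theta z_2)+\beta F(\vz,z_1+\theta\zeta)-(\nu+\beta)F(\vz,z_1)\big],\\
D(F)&=\Lambda(F)+\beta\,\E\big[g(\vz,\zeta)F(\vz,\zeta)\big].
\end{align*}
For unit vectors $\vu,\vv\in\R^m$, define $D_{\vu,\vv}(q)$ by the same formula with $q(\vx,\cdot)$ in place of $F(\vz,\cdot)$, where $\vx=(\vx',\vx'')\sim\gamma_{2m}$ and $\vz=(\ip\vu{\vx'},\ip\vv{\vx''})$.

\begin{lemma}[Masking]
\label{lem:mask}
For every $\nu\in[0,1-\beta]$, the function $g$ can be chosen so that
\begin{enumerate}
\item[(i)] $\int g(\vz,r)\ell(r)\,dr=0$ for every $\vz$, and
\item[(ii)] $D(p(\vz)f(r))=0$ for every polynomial $p$ of degree at most $k$ and every bounded Borel function $f$.
\end{enumerate}
\end{lemma}

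\begin{lemma}[Invisibility]
\label{lem:conc}
Let $g$ be as in Lemma~\ref{lem:mask}, and put $\tau_0=20k\,m^{-(k+1)/8}$ and $\delta_0=m^{(k+1)/4}e^{-\sqrt m/4}$. If $q$ is a fixed query on $\R^{2m}\times\R$ and $\vu,\vv$ are independent uniformly random unit vectors, then $\Pr[|D_{\vu,\vv}(q)|>\tau_0]\le8\delta_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Choose two disjoint blocks of $m$ coordinates. Draw independent unit vectors $\vv_1,\dots,\vv_{T+1}$, uniform in the first block for odd indices and in the second block for even indices. Put
\[
\eta_j=\tfrac12\theta^{j-1},\qquad\vw_0=\vzero,\qquad\vw_j=\vw_{j-1}+\eta_j\vv_j,
\]
so that $\norm{\vw_j}\le1$. For $1\le j\le T$, let $g_j$ be given by Lemma~\ref{lem:mask} with $\nu=1-(j+1)\beta$. For $1\le t\le T+1$, let $P_t$ be the distribution in which $\vx\sim\gamma_d$ and, independently of $\vx$, one of the following rules is selected.
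\begin{itemize}
\item With probability $1-t\beta$, set $y=\ip{\vw_t}\vx$.
\item With probability $\beta$, set $y=\ip{\vw_{t-1}}\vx+\eta_t\zeta$.
\item With probability $\beta$ for each $1\le j<t$, set $y=\ip{\vw_{j-1}}\vx+\eta_jr$, where $r$ has density
\[
\big(1+g_j(\ip{\vv_j}\vx,\ip{\vv_{j+1}}\vx,r)\big)\,\ell(r).
\]
\end{itemize}
The last expression is a probability density because $|g_j|\le1$ and by Lemma~\ref{lem:mask}(i). The distribution $P_t$ depends only on $\vv_1,\dots,\vv_t$. Moreover, $P_{T+1}$ is an $\alpha$-instance with gold model $\vwo=\vw_{T+1}$.

\emph{Consecutive distributions.} Fix $j\le T$, and use the variables $\vz=(\ip{\vv_j}\vx,\ip{\vv_{j+1}}\vx)$ and $r=(y-\ip{\vw_{j-1}}\vx)/\eta_j$. The tilted components with index below $j$ are the same in $P_j$ and $P_{j+1}$. The other components of $P_j$ are $r=z_1$, of mass $1-j\beta$, and $r\sim\ell$, of mass $\beta$. Those of $P_{j+1}$ are $r=z_1+\theta z_2$, of mass $1-(j+1)\beta$, together with $r=z_1+\theta\zeta$ and $r\sim(1+g_j)\ell$, of mass $\beta$ each. Therefore
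\begin{equation}
\label{eq:diff}
P_{j+1}(q)-P_j(q)=D_{\vv_j,\vv_{j+1}}(\tilde q),\qquad\tilde q(\vx,r)=q(\vx,\ip{\vw_{j-1}}\vx+\eta_jr).
\end{equation}
Here we list the block of $\vv_j$ first, and average over the spare coordinate if $d$ is odd. The function $\tilde q$ is again a query, and it is determined by $q$ and $\vv_1,\dots,\vv_{j-1}$.

\emph{The oracle.} Fix the algorithm's randomness. In the \emph{ideal run}, each query $q$ of round $t$ receives the answer $P_t(q)$. By induction, the queries of round $t$ depend only on $\vv_1,\dots,\vv_{t-1}$, and the output depends only on $\vv_1,\dots,\vv_T$.

Take a query $q$ of round $t$ and an index $j$ with $t\le j\le T$. Conditioning on $\vv_1,\dots,\vv_{j-1}$ fixes $\tilde q$. By \eqref{eq:diff} and Lemma~\ref{lem:conc}, $|P_{j+1}(q)-P_j(q)|\le\tau_0$ except with probability $8\delta_0$. There are at most $QT$ pairs $(q,j)$. So, except with probability $8QT\delta_0$, every query $q$ of every round $t$ of the ideal run satisfies
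\begin{equation}
\label{eq:valid}
|P_{T+1}(q)-P_t(q)|\le T\tau_0\le\tau.
\end{equation}
Our oracle for $P_{T+1}$ answers $P_t(q)$ in round $t$ if \eqref{eq:valid} holds, and $P_{T+1}(q)$ otherwise. It has tolerance $\tau$, and it reproduces the ideal run outside the exceptional event.

\emph{The error.} In the ideal run, $\hat\vw-\vw_T$ is independent of $\vv_{T+1}$. If $\norm{\hat\vw-\vw_T-\eta_{T+1}\vv_{T+1}}<\eta_{T+1}/2$, then $\hat\vw-\vw_T$ is nonzero and makes an angle less than $\pi/6$ with $\vv_{T+1}$. By Lemma~\ref{lem:sphere}, this has probability at most $2e^{-3m/8}\le\delta_0$. So the actual run has error at least $\eta_{T+1}/2=\theta^T/4$, except with probability $9QT\delta_0$. Averaging over the algorithm's randomness and then fixing the best choice of $\vv_1,\dots,\vv_{T+1}$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Add the Gaussian noise to the answers of the ideal run, regarding it as part of the algorithm's randomness. The analysis of that run is unchanged. Given the vectors $\vv_j$, the ideal run is independent of the sample, whose empirical distribution we call $\hat P$. Each of its queries thus satisfies $\E|\hat P(q)-P_{T+1}(q)|\le n^{-1/2}$.

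Given the vectors and the sample, couple the ideal and actual answers maximally, one query at a time, for as long as the runs agree. They separate at a query $q$ of round $t$ with conditional probability at most $|\hat P(q)-P_t(q)|/\varsigma$. Hence the probability that they first separate at a query satisfying $|P_{T+1}(q)-P_t(q)|\le T\tau_0$ is at most $Q(T\tau_0+n^{-1/2})/\varsigma$. The event that some ideal query violates this inequality has already been counted.
\end{proof}

\subsection{Constructing the Mask}
\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $V$ be the span of the products $p(\vz)f(r)$ in (ii), with the norm $\norm F_V=\E|F(\vz,\zeta)|$ of $L^1(\gamma_2\otimes\ell)$. We first bound $\Lambda$ on $V$. Fix $F\in V$, a value of $z_2$, and a shift $a\in\R$. Changing variables in each term gives
\[
\E_{z_1}\big[F(\vz,z_1+a)-F(\vz,z_1)\big]=\int\big[F(r-a,z_2,r)\phi(r-a)-F(r,z_2,r)\phi(r)\big]dr.
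\]
For fixed $r$, apply the mean value theorem and Lemma~\ref{lem:poly}(b) to the polynomial $F(\cdot,z_2,r)$. The absolute value of the integrand is at most
\[
62k\,|a|e^{\kappa|a|}e^{-\kappa|r|}\,\E_{z_1}|F(\vz,r)|=124k^2\cdot\kappa|a|e^{\kappa|a|}\cdot\ell(r)\,\E_{z_1}|F(\vz,r)|.
\]
We use this for two shifts.
\begin{description}
\item[Case 1: $a=\theta z_2$.] Since $u\le e^{u/2}$ and $\theta\le\frac12$, we have $\kappa|a|e^{\kappa|a|}\le\theta e^{\kappa|z_2|}$. Averaging over $z_2$ with Lemma~\ref{lem:poly}(a) bounds the expected difference by $1488k^2\theta\norm F_V$.
\item[Case 2: $a=\theta\zeta$.] As $\kappa|\zeta|$ is a standard exponential variable, $\E[\kappa|a|e^{\kappa|a|}]=\theta/(1-\theta)^2\le4\theta$. The expected difference is at most $496k^2\theta\norm F_V$.
\end{description}
The functional $\Lambda$ combines these two differences with weights $\nu$ and $\beta$, whose sum is at most $1$. So $|\Lambda(F)|\le1500k^2\theta\norm F_V=\frac\beta2\norm F_V$. By the Hahn--Banach theorem and the duality of $L^1$ and $L^\infty$, there is a Borel function $g_0$ with $|g_0|\le\frac12$ and
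\[
\Lambda(F)=-\beta\,\E[g_0(\vz,\zeta)F(\vz,\zeta)]\qquad\text{for all }F\in V.
\]
Thus $g_0$ satisfies (ii). Put $\bar g(\vz)=\int g_0(\vz,r)\ell(r)dr$ and $g=g_0-\bar g$. Then $|g|\le1$ and (i) holds. Since $\Lambda$ vanishes on functions of $\vz$ alone, $\E[\bar g(\vz)p(\vz)]=0$ whenever $\deg p\le k$. By independence, $\E[\bar g(\vz)p(\vz)f(\zeta)]=0$ too. So subtracting $\bar g$ preserves (ii).
\end{proof}

\subsection{Bounding the Effect on a Query}
The measures $D_{\vu,\vv}$ have no densities, because the good points are noiseless. We show that their average over any set of positive probability does have one, and we bound its norm.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\emph{Hermite coefficients of $D$.} The $\vz$-marginal of the total variation measure $|D|$ is at most $3\gamma_2$. For $a\in\{0,\theta z_2,\theta\zeta\}$, the density of $z_1+a$ is
\[
\E\,\phi(r-a)\le\tfrac23e^{-\kappa|r|}\,\E e^{\kappa|a|}\le e^{-\kappa|r|}=2\sqrt k\,\ell(r).
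\]
Here we used $\phi(t)\le\frac23e^{-|t|}$ and $\theta\le10^{-4}$. So the $r$-marginal of $|D|$ is at most $5\sqrt k\,\ell$. By Cauchy--Schwarz,
\[
|D(h_i(z_1)h_j(z_2)f(r))|^2\le15\sqrt k\,\norm f_{L^2(\ell)}^2.
\]
Hence $D(h_ih_jf)=\int fc_{ij}\,\ell\,dr$ for functions $c_{ij}$ with $\norm{c_{ij}}_{L^2(\ell)}^2\le15\sqrt k$. By Lemma~\ref{lem:mask}(ii), $c_{ij}=0$ when $i+j\le k$.

\emph{Averaging over exceptional directions.} Suppose that the set $\mathcal A=\{(\vu,\vv):D_{\vu,\vv}(q)>\tau_0\}$ has probability $p>0$. Let $\bar D$ be the average of $D_{\vu,\vv}$ over $\mathcal A$. For a multi-index $I$ with $|I|=i$, the addition formula for Hermite polynomials gives
\[
\E[h_I(\vx')\mid\ip\vu{\vx'}]=\sqrt{i!/I!}\;\vu^I\,h_i(\ip\vu{\vx'}).
\]
So for $|I|=i$ and $|J|=j$,
\[
\bar D\big(h_I(\vx')h_J(\vx'')f(r)\big)=M_{IJ}\int fc_{ij}\,\ell\,dr,\qquad M_{IJ}=\sqrt{\frac{i!\,j!}{I!\,J!}}\;\E[\vu^I\vv^J\mid\mathcal A].
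\]
Let $(\vu,\vv)$ and $(\vu',\vv')$ be independent draws from $\mathcal A$, and put $\chi=\max\{|\ip\vu{\vu'}|,|\ip\vv{\vv'}|\}$. The multinomial theorem gives $\sum_{|I|=i,|J|=j}M_{IJ}^2=\E[\ip\vu{\vu'}^i\ip\vv{\vv'}^j]\le\E\chi^{i+j}$. Thus
\[
\Sigma:=\sum_{I,J}M_{IJ}^2\norm{c_{|I||J|}}_{L^2(\ell)}^2\le15\sqrt k\;\E\sum_{l>k}(l+1)\chi^l\le45k^2\,\E\frac{\chi^{k+1}}{(1-\chi)^2},
\]
where we used $l+1\le(k+2)(l-k)$.

The event $\chi\le m^{-1/4}\le\frac12$ contributes at most $4m^{-(k+1)/4}$ to the last expectation. On its complement, we remove the conditioning on $(\vu',\vv')$ at the cost of a factor $1/p$. Without that conditioning, Lemma~\ref{lem:sphere} gives $\Pr[\chi>m^{-1/4}]\le4e^{-\sqrt m/2}$ and $\E(1-\chi)^{-4}\le64$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:sigma}
\Sigma\le45k^2\Big(4m^{-(k+1)/4}+\frac{16}p\,e^{-\sqrt m/4}\Big).
\end{equation}

\emph{The average has a density.} Since $\Sigma<\infty$, the series $\Psi=\sum_{I,J}M_{IJ}\,c_{|I||J|}(r)\,h_I(\vx')h_J(\vx'')$ converges in $L^2(\gamma_{2m}\otimes\ell)$ and has squared norm $\Sigma$. For a Borel set $E\subset\R$, the signed measure $\bar D(\cdot\times E)$ has a density bounded by $3$ with respect to $\gamma_{2m}$. This density has the same Hermite coefficients as $\int_E\Psi(\cdot,r)\ell(r)dr$, so the two are equal. It follows that $\Psi$ is the density of $\bar D$ with respect to $\gamma_{2m}\otimes\ell$.

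A query has norm at most $1$ in $L^2(\gamma_{2m}\otimes\ell)$, so $\tau_0\le\bar D(q)\le\sqrt\Sigma$. Substituting $\tau_0^2=400k^2m^{-(k+1)/4}$ in \eqref{eq:sigma} gives $p\le\frac{720}{220}\delta_0\le4\delta_0$. The same argument applies to $-q$.
\end{proof}

\section{Convergence Analysis - Supplementary Details}
\label{app:upper}
We treat samples and instances together. Let $P$ be the empirical distribution or the instance, and write $P=P_G+P_B$ for its good and bad parts. The integrals $\E_G$ and $\E_B$ against these parts are not normalized. Put $b=y-\ip\vwo\vx$, and recall that $K=4/\mu$.

\begin{definition}[Regular Design]
We call $P$ \emph{regular with budget} $(\Gamma_N)_{N\ge2}$ if the following hold for all $N\ge2$ and all unit vectors $\vu,\vu_1,\dots,\vu_N$.
\begin{enumerate}
\item[(D1)] $P_G(|\ip\vu\vx|>\frac\mu2)\ge\frac12+\frac\mu4$ and $P_G(|\ip\vu\vx|\le\frac2\mu)\ge\frac12+\frac\mu4$.
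\item[(D2)] $P(|\ip\vu\vx|\le\frac14)\le\frac14$.
\item[(D3)] $\E_G|\ip\vu\vx|-\E_B|\ip\vu\vx|\ge\mu$ and $\E|\ip\vu\vx|\le1$.
\item[(D4)] $\E_B[1+\max_{j\le N}\ip{\vu_j}\vx^2]\le\Gamma_N$.
\end{enumerate}
\end{definition}

To allow for oracle errors, call $\sigma\ge0$ a \emph{scale} of $\vw$ if the residual $r$ of $\vw$ satisfies
\begin{equation}
\label{eq:scale}
P(|r|\le\sigma)\ge\tfrac12-\tfrac\mu8\qquad\text{and}\qquad P(|r|<\tfrac\sigma2)\le\tfrac12+\tfrac\mu8.
\end{equation}
A run of \gtls{} on $P$ is \emph{$\xi$-accurate} if it uses some scale for each $\sigma(\cdot)$, computes $\vg$ to within $\mu/2$, and computes $\vw^{\rm tr}$ to within $\xi\norm{\vw^t-\vwo}$. An exact run is $0$-accurate.

\begin{lemma}[Amortized Contraction]
\label{lem:amort}
Let $P$ be regular, and put $\rho=\sqrt{1-K^{-4}}$ and $e_t=\norm{\vw^t-\vwo}$. Every $\xi$-accurate run satisfies $e_T\le\rho^Te_0$ and
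\[
e_T\le\Big(\frac{256K^9\,\Gamma_{2T}}T+K^4\xi\Big)^Te_0.
\]
The second bound also holds if the last iteration returns $\vw^{\rm tr}$ without making the comparison in line 5.
\end{lemma}

\begin{lemma}[Regularity]
\label{lem:design}
Let $\alpha\le\frac12-\mu$. Every $\alpha$-instance is regular with $\Gamma_N=8\alpha\log N$. For a universal constant $C_0$, a sample of size $n\ge C_0d'/\mu^2$ is regular with $\Gamma_N=12\alpha\log N+6Nd'/n$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regularity depends only on the covariates and on $B$. Combine the two lemmata, with $\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Start from $\vw^0=\vzero$, so that $e_0\le1$, and put $\epsilon=(\alpha/T)^T$. Consider the grid of powers of two running from the largest one below $\epsilon/K$ to the smallest one above $385K^2$. To \emph{probe} a model with residual $r$, ask the queries
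\[
\sign(r)\,x_i,\qquad\ind{|r|\le\sigma},\qquad\ind{|r|\le\sigma}\,\frac r\sigma\,x_i,\qquad\ind{|r|\le\sigma}\,\frac{x_ix_j}{\sqrt3}
\]
for all coordinates $i,j$ and all $\sigma$ in the grid. Select the smallest $\sigma$ for which the answer to the second query is at least $\frac12$. We may assume $\tau\le\mu/8$.

By (D1), such a $\sigma$ exists whenever the probed model has error at most $385K$. It satisfies the first condition in \eqref{eq:scale}. If it is the lowest grid point, the left inequality of \eqref{eq:compare} below shows that the model has error at most $\epsilon$, and we output that model. Otherwise $\sigma/2$ was rejected, so $\sigma$ is a scale.

With $s=\ind{|r|\le\sigma}$, the answers give $\vg$ to within $\sqrt d\,\tau$, the matrix $H=\E[s\vx\vx^\top]$ to within $\sqrt3\,d\tau$, and the vector $\E[sr\vx]$ to within $\sqrt d\,\tau\sigma$. That vector has norm at most $\sigma$, and $H\succeq I/128$ as shown below. So we obtain $\vw^{\rm tr}=\vw^t-H^{-1}\E[sr\vx]$ to within $O(d\tau\sigma)=O(Kd\tau e_t)$. For $C$ large, the run is therefore $\xi$-accurate with $\xi=\alpha/T$.

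Inductively $e_t\le1$, and the gradient candidate has error at most $1$. By \eqref{eq:trim} below, the trimmed candidate has error at most $128K\Gamma_2+1\le385K$. Hence every probe succeeds.

Round $1$ probes $\vw^0$. Each later round probes both pending candidates. This provides the comparison in line 5 as well as the next two candidates. After round $T$ we output the trimmed candidate. Lemmata~\ref{lem:amort} and~\ref{lem:design} give the error bound, and the number of queries is $O(d^2T^2\log(2T/\alpha))$ for fixed $\mu$.
\end{proof}

\subsection{Bounding the Total Influence of Bad Points}
\begin{proof}[Proof of Lemma~\ref{lem:amort}]
\emph{Scales track errors.} Let $\vw=\vwo+e\vu$ with $\norm\vu=1$, and let $\sigma$ be a scale of $\vw$. Good points have $|r|=e|\ip\vu\vx|$. By (D1), the first condition in \eqref{eq:scale} forces $\sigma\ge\mu e/2$, and the second forces $\sigma/2\le2e/\mu$. Thus
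\begin{equation}
\label{eq:compare}
e/K\le\sigma\le Ke.
\end{equation}
Write $\vw^t=\vwo+e_t\vu_t$ and $\sigma_t=\sigma(\vw^t)$. Let $e^{\rm gd}$ and $e^{\rm tr}$ be the errors of the two candidates in iteration $t$.

\emph{The gradient candidate.} By (D3), the exact gradient has norm at most $1$ and inner product at least $\mu$ with $\vu_t$. So the computed one has norm at most $2$ and inner product at least $2/K$. The step length $h=\sigma_t/(2K^2)$ lies in $[e_t/(2K^3),e_t/(2K)]$. Hence
\[
(e^{\rm gd})^2\le e_t^2-\frac{4he_t}K+4h^2\le e_t^2-\frac{2he_t}K\le\rho^2e_t^2.
\]

\emph{The comparison.} If line 5 selects $\vw^{\rm tr}$, then \eqref{eq:compare} gives $e^{\rm tr}\le e^{\rm gd}$. Otherwise it gives $e^{\rm gd}\le K^4e^{\rm tr}$. In both cases,
\begin{equation}
\label{eq:select}
e_{t+1}\le\min\{\rho e_t,\ K^4e^{\rm tr}\}.
\end{equation}
This proves $e_T\le\rho^Te_0$.

\emph{The trimmed candidate.} Let $s^t=\ind{|r|\le\sigma_t}$ and $H=\E[s^t\vx\vx^\top]$. The retained points have mass at least $\frac38$. By (D2), for any unit $\vu$, retained points of mass at least $\frac18$ have $|\ip\vu\vx|>\frac14$. So $H\succeq I/128$. The exact trimmed fit is $\vwo+H^{-1}\E_B[s^tb\vx]$.

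If $e_t=0$, then $\sigma_t=0$ and both candidates equal $\vwo$. We may therefore assume $e_t>0$ for all $t<T$. Let $\vu_t'$ be a unit vector along $\E_B[s^tb\vx]$. Then
\begin{equation}
\label{eq:trim}
e^{\rm tr}\le(128\lambda_t+\xi)\,e_t,\qquad\lambda_t:=\E_B\Big[s^t\,\frac{|b|}{e_t}\,|\ip{\vu_t'}\vx|\Big]\le K\Gamma_2.
\end{equation}
For the last inequality, note that a retained point has $|b|/e_t\le K+|\ip{\vu_t}\vx|$. Now use (D4) and the inequality $(K+z)z\le K(1+z^2)$, valid for $z\ge0$.

\emph{Summing over iterations.} For each point, let $Z$ be the largest of the $2T$ numbers $|\ip{\vu_t}\vx|$ and $|\ip{\vu_t'}\vx|$, $0\le t<T$. The ratio $|b|/e_t$ grows by a factor of at least $1/\rho$ in each iteration, and it is at most $K+Z$ whenever the point is retained. Summing a geometric series backwards from the last iteration that retains the point gives
\[
\sum_{t<T}s^t\,\frac{|b|}{e_t}\le\frac{K+Z}{1-\rho}\le2K^4(K+Z).
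\]
Therefore $\sum_{t<T}\lambda_t\le2K^4\,\E_B[(K+Z)Z]\le2K^5\Gamma_{2T}$. By \eqref{eq:select}, \eqref{eq:trim} and the AM--GM inequality,
\[
\frac{e_T}{e_0}\le\prod_{t<T}K^4(128\lambda_t+\xi)\le\Big(\frac{256K^9\,\Gamma_{2T}}T+K^4\xi\Big)^T.
\]
Geometric decay was used only for $e_0,\dots,e_{T-1}$, so the last comparison can be omitted.
\end{proof}

\subsection{Establishing Regularity}
\begin{proof}[Proof of Lemma~\ref{lem:design}]
A standard Gaussian $z$ satisfies $\Pr[|z|\le t]\le0.8t$, $\Pr[|z|>2/\mu]\le\mu^2/4$ and $\E|z|=\sqrt{2/\pi}$. The good part has mass at least $\frac12+\mu$. So for an instance, (D1)--(D3) hold with slack at least $\mu/20$. Since $\E e^{z^2/4}=\sqrt2$, Jensen's inequality gives $\E\max_{j\le N}\ip{\vu_j}\vx^2\le4\log(\sqrt2N)$. The coin is independent of $\vx$, so (D4) follows.

For a sample, $G$ and $B$ are independent of the covariates, so (D1)--(D3) hold in expectation with the same slack. Slabs in $\R^d$ have VC dimension $O(d)$. By the VC inequality, the probabilities in (D1) and (D2) deviate from their means by $O(\sqrt{d'/n})$, uniformly in $\vu$. Symmetrization, contraction and Gaussian concentration give the same bound for the sums in (D3); see \cite{Vershynin} for these standard tools. The bounds hold together with probability at least $1-\delta/2$, and the deviations are below $\mu/20$ when $C_0$ is large.

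It remains to prove (D4) for a sample. Given $\vu_1,\dots,\vu_N$, assign each bad point to an index that attains its maximum. This gives a partition $B_1,\dots,B_N$ of $B$ with
\[
\sum_{i\in B}\max_j\ip{\vu_j}{\vx_i}^2\le\Phi^2:=\sum_j\norm{X_{B_j}}^2,
\]
where $X_{B_j}$ is the matrix of the covariates in $B_j$. Fix one of the $N^{|B|}$ partitions. Each $\norm{X_{B_j}}$ has mean at most $\sqrt{|B_j|}+\sqrt d$ and variance at most $1$, so $\E\Phi^2\le2|B|+3Nd$. Also, $\Phi$ is a $1$-Lipschitz function of the covariates. By Gaussian concentration and a union bound, every partition satisfies
\[
\Phi\le\sqrt{2|B|+3Nd}+\sqrt{2|B|\log N+2N\log(4/\delta)},
\]
except with probability $(\delta/4)^N$. These probabilities sum to less than $\delta/2$ over $N\ge2$. Finally,
\[
\frac{|B|+\Phi^2}n\le\alpha(5+4\log N)+\frac{6Nd'}n\le12\alpha\log N+\frac{6Nd'}n.\qedhere
\]
\end{proof}

\end{document}
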